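\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Ac}{\hat{A}}
\newcommand{\Bc}{\hat{B}}
\newcommand{\AKc}{\hat{A}_K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\qed}{\hfill$\square$}

\title{Asymptotically Exact Offline Tubes and a Sharp Stability Threshold\\
for Interval Matrix Models with Many Independent Parameters}
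\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case tubes for systems with interval matrix uncertainty can be dictated by a very small set of plants. This paper determines how uncertainty propagates for all the others. The uncertain entries are constant in time and independently distributed in their intervals, with mean at the nominal value. Each radius is small, but their joint effect on a row may be of order one. The nominal closed loop is exponentially stable, with dimension-free bounds in the row-sum and column-sum norms.
Under a frequency-wise Perron root condition, a recursion computed offline gives the quantiles of the prediction error up to a vanishing term, uniformly over an infinite horizon. This holds for every sparsity pattern, once the radii are inverse polylogarithmic in the dimension and in the inverse risk. It yields a Model Predictive Control (MPC) scheme with second-order cone constraints, whose feasible domain approaches that of the exact chance-constrained problem with the same feedback gain.
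When the radii are at most of the order of the inverse square root of the dimension, the condition is sharp: the probability that the closed loop is Schur tends to one below the threshold and to zero above it. The results are asymptotic and their constants are not optimized.
\end{abstract}

\section{Introduction}

Robust Model Predictive Control (MPC) enforces constraints by surrounding a nominal prediction with a tube that contains the true trajectory \cite{mayne,book}. When the system matrices are uncertain, the tube depends on the prediction itself. Accurate methods then impose constraints at the vertices of the uncertainty set \cite{book,chen}, which restricts them to few uncertain parameters.

Quartullo, Garulli and Leomanni \cite{qgl} removed this restriction for interval matrices. They bound the uncertain impulse response offline, so that the size of the online problem does not depend on the number of parameters. Their bound replaces an exact problem which they regard as intractable. Indeed, even the entrywise range of the cube of an interval matrix is NP-hard to compute, see \cite{hhc}. There is also a second obstacle, which appears precisely in the regime that their method opens up. If each row has $d$ uncertain entries, worst-case guarantees typically need radii of order $1/d$, since all the errors in a row may add up. For most matrices in the interval they do not. It is thus natural to ask whether uncertainty can be propagated offline and \emph{without conservatism}, once a very small set of plants is given up.

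Giving up such a set is the basis of probabilistic robust control \cite{tcd}. Scenario MPC handles constant random parameters \cite{cf,ml}, but its sample size grows at least as the inverse of the risk. Polynomial chaos expansions grow combinatorially with the number of parameters, see \cite{mesbah}. Other stochastic schemes let the parameters be drawn afresh at every step \cite{ckw}. That model is different, and Section~\ref{sec:examples} shows that it can be mean-square stable while almost all the constant plants are unstable.

In this paper the question is answered for constant, independent, zero-mean parameter errors which are individually small. The nominal closed loop must have a uniformly decaying impulse response (Assumption~\ref{as:K}), and no other structure is imposed on it. There are three results.
\begin{itemize}
\item[i)] Under a Perron root condition (Assumption~\ref{as:sub}), an offline recursion gives the quantiles of the prediction error up to a vanishing term, at all times and for any sparsity pattern (Theorem~\ref{thm:tube}). With $d$ radii of order $d^{-1/2}$ per row, it suffices that $d$ exceed a fixed power of the logarithm of the dimension, and the risk may be as small as $\exp(-d^{c})$ for some $c>0$.
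\item[ii)] The resulting MPC problem has a size independent of the number of parameters. Its feasible domain is within a factor $1-o(1)$ of that of the exact chance-constrained problem with the same gain and horizon (Theorem~\ref{thm:mpc}).
\item[iii)] If the radii are at most of order $p^{-1/2}$, where $p$ is the number of states and inputs, the Perron root gives a zero--one law for Schur stability (Theorem~\ref{thm:sharp}). This is an explicit formula for the probabilistic stability radius of a large interval matrix.
\end{itemize}
The guarantees are probabilistic and asymptotic. They complement those of \cite{qgl}, which hold for every plant and every size.

The closest earlier work is in random matrix theory. Self-consistent Gaussian descriptions of random dynamics go back to \cite{scs}. Formulas of the present type were derived by methods of statistical physics, for block variances \cite{ass} and for a general nominal matrix with variances of product form \cite{afm}. Rigorous results on the edge of the spectrum cover deformations of matrices with identically distributed entries \cite{bc}, and variance profiles subject to lower bounds when the nominal matrix is zero \cite{aek} or diagonal \cite{ak}. The inequalities of \cite{bvh} are a general tool for excluding eigenvalues from a region, but do not by themselves produce an unstable one. Limit theorems for trajectories and iterative algorithms \cite{blm,dg,han} concern fixed or slowly growing horizons. To the author's knowledge, two things are new here. One is the two-sided threshold for an unstructured nominal matrix together with an arbitrary pattern of variances. The other is the two-sided tail estimate over an infinite horizon, which is what constrained control needs. The proofs build on the moment method for matrix powers \cite{by}, on the dominance of ladder diagrams \cite{afm}, on Gaussian fluctuations of traces \cite{rs}, and on the method of cumulants \cite{ss}.

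Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the tube, the control scheme and the theorems. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}. The theorems are proved in the appendix.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Notation}

Inequalities and absolute values of matrices are entrywise, $\circ$ is the entrywise product, and $\llbracket\Delta\rrbracket=\{D:|D|\le\Delta\}$. The symbols $\|M\|_\infty$, $\|M\|_1$, $\|M\|_2$, $\|M\|_F$ and $\rho(M)$ denote the row-sum, column-sum, spectral and Frobenius norms and the spectral radius. The vector of ones is $\one$. For a sequence, $\|\zeta\|=\sup_t\|\zeta(t)\|_\infty$. For $0<\eta\le1/2$, the number $\beta(\eta)\ge0$ is exceeded by a standard normal variable with probability $\eta$. One has $\beta(\eta)\le\sqrt{2\log(1/\eta)}$.

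A number $R\ge2$ is fixed throughout. Unless stated otherwise, $C$ and $c$ are positive constants which depend only on $R$ and may change from line to line.

\subsection{Cumulants}

The joint cumulant $\kappa(X_1,\dots,X_q)$ is multilinear, and vanishes if its arguments split into two independent groups. Write $\kappa_q(X)$ when all arguments equal $X$. If $|X|\le a$, the moment-cumulant formula gives
\begin{equation}\label{eq:cum}
|\kappa_q(X)|\le q^qa^q,
\end{equation}
because a set of $q$ elements has at most $q^q$ ordered partitions. The next formula is due to Leonov and Shiryaev \cite{ls}.

\begin{proposition}\label{prop:LS}
Let $V_s$ be bounded random variables indexed by a finite disjoint union $\Sigma_1\cup\dots\cup\Sigma_q$. Call a partition $\pi$ of this set \emph{connected} if no nonempty proper subfamily of the $\Sigma_\alpha$ has a union which is also a union of blocks of $\pi$. Then
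$$
\kappa\Big(\prod_{s\in\Sigma_1}V_s,\dots,\prod_{s\in\Sigma_q}V_s\Big)
=\sum_{\pi\ \mathrm{connected}}\ \prod_{b\in\pi}\kappa(V_s:s\in b).
$$
\end{proposition}

\section{Problem Formulation}\label{sec:problem}

As in \cite{qgl}, the plant is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad [A\ \ B]=[\Ac\ \ \Bc]+D,\qquad D\in\llbracket\Delta\rrbracket,
\end{equation}
with $x\in\RR^n$, $u\in\RR^m$, and $D$ unknown and constant. Set $p=n+m$ and $\eps=\max_{i,j}\Delta_{ij}$.

\begin{assumption}\label{as:D}
The entries of $D$ are independent with zero mean, and $\sum_j\Delta_{ij}^2\le R$ for every $i$.
\end{assumption}
Let $S$ be the matrix of variances $S_{ij}=\EE D_{ij}^2$. For uniform distributions $S=\frac13\Delta\circ\Delta$, and probability is the fraction of the volume of the interval matrix. Any radius may be zero. Note that $\|\Delta\|_\infty$ may be of order $1/\eps$.

The input is
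\begin{equation}\label{eq:law}
u(t)=K(x(t)-z(t))+v(t),\qquad z(t+1)=\Ac z(t)+\Bc v(t),\qquad z(0)=x(0).
\end{equation}
Define
$$
\xi=\begin{bmatrix}x\\u\end{bmatrix},\quad
\zeta=\begin{bmatrix}z\\v\end{bmatrix},\quad
M_K=\begin{bmatrix}I\\K\end{bmatrix},\quad
\AKc=\Ac+\Bc K,\quad A_K=\AKc+DM_K,
$$
and let $G_a=M_K\AKc^{a-1}$ for $a\ge1$, with $G(\lambda)=\sum_{a\ge1}G_a\lambda^a$.

\begin{assumption}\label{as:K}
For all $a\ge1$, both $\|G_a\|_\infty$ and $\|G_a\|_1$ are at most $Re^{-a/R}$.
\end{assumption}

The error $e=x-z$ obeys $e(t+1)=A_Ke(t)+D\zeta(t)$. Hence
\begin{equation}\label{eq:resp}
\xi(t)=\zeta(t)+\sum_{a=1}^{t}M_KA_K^{a-1}D\,\zeta(t-a).
\end{equation}
Moreover, as identities of power series,
\begin{equation}\label{eq:series}
I-\lambda A_K=(I-DG(\lambda))(I-\lambda\AKc),\qquad
\sum_{a\ge1}M_KA_K^{a-1}\lambda^a=\sum_{l\ge0}(G(\lambda)D)^lG(\lambda).
\end{equation}

The state and input constraints are described by a finite set $\HH\subset\RR^p$, normalized so that
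\begin{equation}\label{eq:con}
\XX\times\UU=\{\xi:\ h^T\xi\le1\ \ \forall h\in\HH\}\subseteq[-1,1]^p,\qquad \|h\|_1\le R\ \ \forall h\in\HH.
\end{equation}

\begin{definition}
Fix a horizon $N\ge1$. A \emph{plan} from $x(0)$ is a nominal trajectory $\zeta$ of \eqref{eq:law} with $v(t)=Kz(t)$ for $t\ge N$. It is \emph{$\eta$-admissible} if
\begin{equation}\label{eq:exact}
\PP\big(h^T\xi(t)>1\big)\le\eta\qquad\forall h\in\HH,\ \forall t\ge0.
\end{equation}
The \emph{exact feasible domain} $\FF^*$ is the set of initial states having an $\eta$-admissible plan.
\end{definition}

Condition \eqref{eq:exact} is the probabilistic counterpart of the exact tube problem in \cite{qgl}. It involves the tails of polynomials of unbounded degree in up to $np$ random variables.

\section{Offline Tubes and MPC with Many Parameters}\label{sec:main}

For $h\in\RR^p$ and $a,b\ge1$, define row vectors $W_h(a,b)\in\RR^{1\times p}$ by
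\begin{equation}\label{eq:W}
W_h(a,b)=\Big[(h^TG_a)\circ(h^TG_b)+\sum_{a'=1}^{a-1}\sum_{b'=1}^{b-1}W_h(a',b')\,(G_{a-a'}\circ G_{b-b'})\Big]S .
\end{equation}
They do not depend on the plan and are computed offline. The width of the tube is given by
\begin{equation}\label{eq:sigma}
\sigma_h(t;\zeta)^2=\sum_{a,b=1}^{t}W_h(a,b)\,\big(\zeta(t-a)\circ\zeta(t-b)\big).
\end{equation}

To interpret \eqref{eq:sigma}, call \emph{path} of length $|\gamma|=l\ge1$ a sequence $\gamma=((i_1,j_1),\dots,(i_l,j_l))$ of positions in $D$, with repetitions allowed. Put $j(\gamma)=j_l$, $S_\gamma=S_{i_1j_1}\cdots S_{i_lj_l}$, and
$$
\phi_\gamma(\lambda)=(h^TG(\lambda))_{i_1}G(\lambda)_{j_1i_2}\cdots G(\lambda)_{j_{l-1}i_l}=\sum_{a\ge l}\phi_{\gamma,a}\lambda^a .
$$

\begin{proposition}\label{prop:paths}
One has
\begin{equation}\label{eq:paths}
\sigma_h(t;\zeta)^2=\sum_\gamma S_\gamma\Big(\sum_{a=1}^t\phi_{\gamma,a}\,\zeta_{j(\gamma)}(t-a)\Big)^2 .
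\end{equation}
In particular, $\sigma_h(t;\cdot)$ is a Euclidean seminorm.
\end{proposition}
\emph{Proof.} Consider the row vectors with entries $\sum_{\gamma:j(\gamma)=j}S_\gamma\phi_{\gamma,a}\phi_{\gamma,b}$. Paths of length one contribute the first term of \eqref{eq:W}. Splitting off the last position of the longer paths gives the second. So these vectors equal $W_h(a,b)$, and \eqref{eq:paths} follows.\qed

\begin{remark}
The bound of \cite{qgl} adds the contributions of these paths in absolute value, whereas \eqref{eq:paths} adds them in squares. The sum over time stays inside the square because the parameters are constant. The contributions are not orthogonal, since paths share parameters. The main work is to show that this has a negligible effect, even far in the tails.
\end{remark}

The growth of \eqref{eq:W} is governed by the nonnegative $n\times n$ matrix $\Pi(\lambda)$ and by its Perron root:
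\begin{equation}\label{eq:mu}
\Pi(\lambda)=S\,\big(|G(\lambda)|\circ|G(\lambda)|\big),\qquad \mu=\max_{|\lambda|=1}\rho(\Pi(\lambda)).
\end{equation}

\begin{assumption}\label{as:sub}
$\mu<1$, and $\|(I-\Pi(\lambda))^{-1}\|_\infty\le R$ for $|\lambda|=1$.
\end{assumption}

Fix an accuracy $0<\tau\le1/(5R)$ and a risk $0<\eta\le1/2$, and write $\beta=\beta(\eta)$. The parameters are required to be individually small, in the sense that
\begin{equation}\label{eq:small}
\eps\le c_0\Lambda^{-102},\qquad\text{where }\Lambda=\frac1\tau\log\frac{p}{\tau\eta}.
\end{equation}
Set also $T=\lceil C_0\log(p/(\tau\eta))\rceil$. The constants $C_0$ (large) and $c_0$ (small, chosen after $C_0$) depend only on $R$.

\begin{theorem}\label{thm:tube}
Let Assumptions~\ref{as:D}--\ref{as:sub} and \eqref{eq:small} hold. For every deterministic sequence $\zeta$ with $0<\|\zeta\|<\infty$, every $h$ with $\|h\|_1\le R$ and every $t\ge0$, the response \eqref{eq:resp} satisfies
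\begin{align*}
\PP\big(h^T\xi(t)>h^T\zeta(t)+\beta\sigma_h(t;\zeta)+\tau\|\zeta\|\big)&\le\eta,\\
\PP\big(h^T\xi(t)>h^T\zeta(t)+\beta\sigma_h(t;\zeta)-\tau\|\zeta\|\big)&>\eta .
\end{align*}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:tube}.\qed

Thus the tube is valid, and it becomes invalid if it is thinned by $2\tau\|\zeta\|$. It depends on the distributions only through their variances.

The control scheme solves, at each time $k=0,\dots,N-1$,
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_\zeta\quad&J_k(\zeta)\notag\\
\text{s.t.}\quad&\zeta\text{ is a plan from }x(0),\\
&\zeta(t)=\zeta^*_{k-1}(t),\quad 0\le t<k,\\
&h^T\zeta(t)+(1+2\tau)\beta\sigma_h(t;\zeta)\le1-2\tau,\quad h\in\HH,\ \ 0\le t\le N+T,\label{eq:soc}
\end{align}
\end{subequations}
and applies \eqref{eq:law} with the solution $\zeta_k^*$. From time $N$ on, $u=Kx$. The $J_k$ are arbitrary real-valued convex costs. Let $\FF$ be the set of initial states for which \eqref{eq:mpc} is feasible at $k=0$. Recursive feasibility is immediate, because $\zeta^*_{k-1}$ remains feasible at time $k$.

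\begin{theorem}\label{thm:mpc}
Let Assumptions~\ref{as:D}--\ref{as:sub}, \eqref{eq:con} and \eqref{eq:small} hold, and put $n_c=|\HH|(N+T)+1$.
\begin{itemize}
\item[(i)] For every horizon $N$, one has $(1-5R\tau)\FF^*\subseteq\FF\subseteq\FF^*$.
\item[(ii)] Let $x(0)\in\FF$, and let the plans be selected independently of $D$. With probability at least $1-n_c\eta$, the matrix $A_K$ is Schur, $x(t)\to0$ exponentially, and $x(t)\in\XX$, $u(t)\in\UU$ for all $t\ge0$.
\item[(iii)] If the costs depend in any way on the measured states, the conclusion of (ii) holds with probability at least $1-n_c(3/\tau)^{mN+1}\eta$.
\end{itemize}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:mpc}.\qed

\begin{remark}
Problem \eqref{eq:mpc} has at most $mN$ free variables and $|\HH|(N+T+1)$ second-order cone constraints, whatever the number of uncertain parameters. Unlike in \cite{qgl}, the nominal state is not reset to the measurement, which is correlated with $D$. Measurements act through $K$ and through the cost, as in the indirect feedback of \cite{hwz}. Statement (i) concerns individual chance constraints. To obtain a total risk $\eta'$ in (ii) or (iii), one uses $\beta(\eta)$ in place of $\beta(\eta')$. Their ratio tends to one when $\eta'\to0$ and $\log\eta/\log\eta'\to1$.
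\end{remark}

The last result shows that $\mu=1$ is the true stability boundary.

\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{as:D}--\ref{as:K} hold, let $\eps^2\le R/p$, and fix $\delta\in(0,1)$. Here the constants depend only on $R$ and $\delta$.
\begin{itemize}
\item[(i)] If $\mu\le1-\delta$, then Assumption~\ref{as:sub} holds with $C$ in place of $R$, and
$\PP(A_K\text{ is Schur})\ge1-C\exp(-cn^{1/36})$.
\item[(ii)] If $\mu\ge1+\delta$, then $\PP(A_K\text{ is Schur})\to0$ as $n\to\infty$, uniformly over all data satisfying the hypotheses.
\end{itemize}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:sharp}.\qed

Scaling $D$ by $\alpha$ multiplies $\mu$ by $\alpha^2$. Hence, in this regime and for $\mu$ bounded away from zero, the probabilistic stability radius is asymptotically $\mu^{-1/2}$ at every fixed confidence level.

\section{Examples}\label{sec:examples}

Both examples are evaluated in closed form.

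\subsection{Conservatism evaluation}

Take $P$ copies of the nominal double integrator of \cite{qgl}, each with the deadbeat gain $[-1\ \ {-2}]$. For one copy, $G_a=0$ for $a\ge3$ and
$$
\Ac=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
\Bc=\begin{bmatrix}0\\1\end{bmatrix},\quad
G_1=\begin{bmatrix}1&0\\0&1\\-1&-2\end{bmatrix},\quad
G_2=\begin{bmatrix}1&1\\-1&-1\\1&1\end{bmatrix}.
$$
Let all $6P^2$ entries of $D$ be uniform on $[-w,w]$. Four thresholds can be compared.
\begin{itemize}
\item The interval bounds of \cite{qgl} are summable exactly when $\rho\big(\Delta|M_K|(I+|\AKc|)\big)=15Pw<1$.
\item No worst-case method with this gain reaches $w=1/(9P)$. Indeed, let $s$ repeat the pattern $(1,-1,1)$. Then $s^TG(-1)\one=9P$, and by \eqref{eq:series} the choice $D=\one s^T/(9P)$ gives $A_K$ the eigenvalue $-1$.
\item Since $\rho(\Pi(e^{\mathrm i\omega}))=\frac13w^2P(13-6\cos\omega)$, Theorem~\ref{thm:sharp} places the transition at $w=\sqrt{3/(19P)}$. Theorems~\ref{thm:tube}--\ref{thm:mpc} apply at any fixed fraction of this radius, for large $P$. The tube does not degenerate there: for the first state, $\sigma_h(1;\zeta)^2=\frac13w^2\|\zeta(0)\|_2^2$, which can be of order one.
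\item If $D$ were redrawn at each step, the mean-square loop gain would be $\frac13w^2P(\|G_1\|_F^2+\|G_2\|_F^2)$, with threshold $w=\sqrt{3/(13P)}$.
\end{itemize}
So the tolerable radius exceeds the worst-case one by a factor of order $\sqrt P$. Between the last two thresholds, the redrawn model is mean-square stable although almost all constant plants are unstable.

\subsection{Role of the smallness condition}

Let $\Ac=0$, $K=0$, and let $B$ be known. Let the uncertainty in $A$ consist of $\lfloor n/d\rfloor$ diagonal blocks of size $d\ge4$, with entries uniform on $[-d^{-1/2},d^{-1/2}]$. Assumptions~\ref{as:D}--\ref{as:sub} hold with $R=2$ and $\mu=1/3$. With probability $4^{-d^2}$, all entries of a given block exceed $d^{-1/2}/2$, and that block is not Schur. For $d=\lfloor\sqrt{\log n}/2\rfloor$, some block is of this kind with probability tending to one. Hence stability does require $\eps$ to decrease as a power of $\log n$. The exponent in \eqref{eq:small} is simply what the proof gives.

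\section{Conclusions}\label{sec:conclusions}

For interval models with many independent, individually small parameters, offline uncertainty propagation can be made asymptotically exact at any prescribed small risk. The corresponding MPC scheme loses a vanishing part of the exact fixed-gain domain. For radii of order at most $p^{-1/2}$, it works up to the point where almost every plant becomes unstable.

The constants are too large to certify a plant of moderate size, and sharper finite-size estimates are needed for that purpose. It also remains to extend the instability result to larger radii on sparse patterns, and to compare the scheme with controllers that learn the parameters.

\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

Assumptions~\ref{as:D}--\ref{as:K} are in force. Put $r_0=e^{1/(2R)}$. For $|\lambda|\le r_0$, the norms $\|G(\lambda)\|_\infty$, $\|G(\lambda)\|_1$ and $\|\Pi(\lambda)\|_\infty$ are at most $C$. For $0<r\le r_0$, let $\mu(r)=\max_{|\lambda|=r}\rho(\Pi(\lambda))$.

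If $M\ge0$, $\rho(M)<1$ and $\|(I-M)^{-1}\|_\infty\le R'$, then $f=(I-M)^{-1}\one$ satisfies $\one\le f\le R'\one$ and $Mf=f-\one\le(1-1/R')f$. Therefore
\begin{equation}\label{eq:power}
\|M^l\|_\infty\le R'(1-1/R')^l,\qquad l\ge0.
\end{equation}

\begin{lemma}\label{lem:circles}
The function $\mu(r)/r^2$ is nondecreasing, and $\mu(r^{1-\theta}s^\theta)\le\mu(r)^{1-\theta}\mu(s)^\theta$ for $0<\theta<1$. Under Assumption~\ref{as:sub} there is $r_1\in(1,r_0)$, depending only on $R$, such that $\|\Pi(\lambda)^l\|_\infty\le R$ for all $l$ and all $|\lambda|\le r_1$.
\end{lemma}
\emph{Proof.} Let $\mu_l(r)=\max_{|\lambda|=r}\|\Pi(\lambda)^l\|_\infty$. Each row sum of $\Pi(\lambda)^l$ is the squared Euclidean norm of a holomorphic vector which vanishes to order at least $l$ at the origin. By the maximum principle, $\mu_l(r)/r^{2l}$ is nondecreasing. By Hadamard's three-circles theorem, $\mu_l$ satisfies the stated inequality. Cauchy's formula for the resolvent, applied uniformly on the compact circle $|\lambda|=r$, gives $\mu_l(r)^{1/l}\to\mu(r)$. This proves the first two claims. For the last, interpolate between $\mu_l(1)\le R(1-1/R)^l$ and $\mu_l(r_0)\le C^l$, and take $r_1=r_0^\theta$ with $\theta$ small.\qed

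The next lemma is the key estimate. For a path of length $l$, put
$$
\psi_\gamma(\lambda)=G(\lambda)_{j_1i_2}\cdots G(\lambda)_{j_{l-1}i_l}G(\lambda)_{j_li_1}=\sum_{a\ge l}\psi_{\gamma,a}\lambda^a .
$$

\begin{lemma}\label{lem:diag}
For $\alpha=1,\dots,q$, let $1\le l_\alpha\le L$, $|\lambda_\alpha|\le r_0$ and $\sup_l\|\Pi(\lambda_\alpha)^l\|_\infty\le R'$. There is $C=C(R,R')$ such that the following holds whenever $\vartheta:=C(qL)^3\eps^{1/6}\le1$.
\begin{itemize}
\item[(i)] Let $X_\alpha=h^T(G(\lambda_\alpha)D)^{l_\alpha}y_\alpha$, with $\|h\|_1\le R$, $y_\alpha\in\mathbb C^p$ and $\|y_\alpha\|_\infty\le1$. Then $|\kappa(X_1,\dots,X_q)-\kappa^0|\le\vartheta^q$ and $|\kappa^0|\le C$.
\item[(ii)] Let $X_\alpha=\tr(G(\lambda_\alpha)D)^{l_\alpha}$ and $q\ge2$. Then $|\kappa(X_1,\dots,X_q)-\kappa^0|\le p\eps^2\vartheta^q$.
\end{itemize}
Here $\kappa^0=0$ unless $q=2$ and $l_1=l_2=l$. In that case $\kappa^0$ equals, respectively,
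$$
\sum_{|\gamma|=l}S_\gamma\,\phi_\gamma(\lambda_1)\phi_\gamma(\lambda_2)(y_1)_{j(\gamma)}(y_2)_{j(\gamma)}
\qquad\text{and}\qquad
l\sum_{|\gamma|=l}S_\gamma\,\psi_\gamma(\lambda_1)\psi_\gamma(\lambda_2).
$$
\end{lemma}
\emph{Proof.}

\emph{Expansion.} Call each occurrence of $D$ a \emph{slot}. The slots of $X_\alpha$ form \emph{strand} $\alpha$. The successor of a slot is the next one to its right. In case (ii) this is understood cyclically. In case (i) each strand has a first slot, and a last slot with no successor. By Proposition~\ref{prop:LS} and Assumption~\ref{as:D}, the cumulant is a sum over connected partitions $\pi$ of the slots with no singleton. The value of $\pi$ is the unrestricted sum, over one position $(i_b,j_b)$ for each block $b$, of the product of:
\begin{itemize}
\item $\kappa_{|b|}(D_{i_bj_b})$ for each block $b$;
\item a \emph{link} $G(\lambda_\alpha)_{j_bi_{b'}}$ for each slot of strand $\alpha$ which lies in $b$ and has its successor in $b'$;
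\item in case (i), a \emph{source} $(h^TG(\lambda_\alpha))_{i_b}$ if the first slot of strand $\alpha$ lies in $b$, and a factor $(y_\alpha)_{j_b}$ if its last slot does.
\end{itemize}

\emph{Ladders.} A block is \emph{regular} if it has exactly two slots and either both are last slots or their two successors form a block. Slots of the other blocks are \emph{irregular}. Let $g$ be their number. The map taking a regular block to the block of its successors, where defined, is injective. It splits the blocks into maximal chains and cycles, called open and closed \emph{ladders}. A closed ladder consists of whole strands, so by connectedness it occurs only if $g=0$. Call a slot \emph{initial} if it is a first slot or follows an irregular slot. A block containing the successor of a regular slot is the image of a regular block. Hence the first blocks of the open ladders partition the initial slots.

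Suppose $g=0$. In case (i), every ladder starts with two first slots and pairs two whole strands of equal length. Connectedness forces $q=2$ and leaves one partition. In case (ii), the pairing commutes with the successor map, so it maps each strand onto a strand. Connectedness and $q\ge2$ force $q=2$ and $l_1=l_2=l$, and leave the $l$ relative rotations. These partitions give $\kappa^0$. From now on $g\ge1$.

\emph{Number of partitions.} A strand with no irregular slot lies in a single ladder. In case (ii) that ladder would be closed, which is excluded. In case (i) its first slot is paired with another initial slot. The latter is not a first slot, for otherwise the ladder would be all of $\pi$ and $g=0$. So it follows an irregular slot, and different strands give different irregular slots. At most $g$ strands contain an irregular slot, and therefore
$$q\le2g.$$
The partition is determined by its set of irregular slots and by the partition of the at most $q+g\le3g$ initial slots, since all other blocks are found by following the ladders. As $g\le qL$, there are at most $(qL)^g(3g)^{3g}\le(27(qL)^4)^g$ partitions with a given $g$.

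\emph{Contraction of the ladders.} Consider a ladder $b_1,\dots,b_l$. Call $i_{b_1}$ its \emph{entry}, $j_{b_l}$ its \emph{exit}, and $|b_l|$ its \emph{width}. If $l\ge2$, the width is two and the ladder runs along two strands $\alpha,\alpha'$, possibly equal. Its remaining indices occur in no factor outside the ladder. Summing over them leaves a kernel from entry to exit which is bounded in modulus by
$$
\big(S(|G(\lambda_\alpha)|\circ|G(\lambda_{\alpha'})|)\big)^{l-1}S .
$$
By the Cauchy--Schwarz inequality over index sequences, the row sums of the power in this expression are at most $\|\Pi(\lambda_\alpha)^{l-1}\|_\infty^{1/2}\|\Pi(\lambda_{\alpha'})^{l-1}\|_\infty^{1/2}\le R'$. The same estimate gives $|\kappa^0|\le C$ in case (i). For $l=1$ use \eqref{eq:cum}. In all cases, the kernel of a ladder of width $s$ has
\begin{equation}\label{eq:kernel}
\text{entries at most }Cs^s\eps^s,\qquad\text{row sums at most }Cs^s\eps^{s-2},
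\end{equation}
in modulus. Each ladder ends with an irregular block or with two last slots. So at most $(g+q)/2$ kernels and $g$ links remain.

\emph{Value of a partition.} Form the graph whose vertices are the entries and exits, and whose edges are the remaining links. A component is \emph{rooted} if one of its vertices carries a source. Its \emph{weight} is the total width of the ladders whose exit it contains. A ladder ending with a regular block has an isolated exit, which is an unrooted component of weight two. Call these components trivial. The weights of the other components add up to $g$.

Every nontrivial unrooted component has weight at least three. Indeed, it contains an exit, since an entry without a source has a link. Suppose that its weight is two. Then it contains a single exit, which belongs to an irregular block $b$ with two slots. One of these slots has a successor, in some block $b'$. The block $b'$ contains no first slot, so all its slots follow slots of $b$. Since $|b'|\ge2$, the block $b$ is regular, a contradiction.

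Now build a spanning forest. In case (i), start with a spanning tree of each rooted component, with its root at a source. As long as some ladder has its entry in the forest and its exit outside, add that ladder and a spanning tree of the component of its exit. Following each strand from its first slot shows that all vertices are reached. In case (ii), start from a spanning tree of any one component, rooted at an exit, and continue in the same way. Once the exit of a ladder is reached, so is the exit of the next ladder on each strand through it. Strands are cyclic and $\pi$ is connected, so again all vertices are reached.

Bound each factor outside the forest by its largest modulus, except for one source at each root. Then sum from the leaves to the roots. A link costs at most $C$ in either direction, because both norms of $G(\lambda)$ are bounded. A source costs at most $C$. The root in case (ii) costs at most $p$. A ladder costs its row sum if it is in the forest, and its largest entry otherwise. Exactly one ladder is added for each unrooted component, apart from the starting component in case (ii).

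By \eqref{eq:kernel}, a component of weight $s$ thus contributes $\eps^s$ if rooted and $\eps^{s-2}$ if unrooted, with one extra factor $p\eps^2$ in case (ii). Since $s-2\ge s/3$ for $s\ge3$, these powers multiply to at most $\eps^{g/3}$. The remaining factors multiply to at most $C^{g+q}g^g$. Hence the value of $\pi$ is at most $(CqL\eps^{1/3})^g$ in modulus, times $p\eps^2$ in case (ii).

Summing over all partitions gives $\sum_{g\ge q/2}(C(qL)^5\eps^{1/3})^g\le\vartheta^q$, provided the constant in $\vartheta$ is large enough.\qed

\begin{lemma}\label{lem:decay}
Let Assumption~\ref{as:sub} hold.
\begin{itemize}
\item[(i)] If $\|h\|_1\le R$, then $\sum_\gamma S_\gamma\phi_{\gamma,a}^2\le Ce^{-ca}$ for all $a\ge1$.
\item[(ii)] $\EE\|M_KA_K^a\|_\infty\le Cp^2e^{-ca}$ for $0\le a\le c\eps^{-1/18}$.
\item[(iii)] Under \eqref{eq:small}, with probability at least $1-\tau\eta/2$,
\begin{equation}\label{eq:event}
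\sum_{a\ge T}\|M_KA_K^a\|_\infty\le\frac{\tau}{pR}.
\end{equation}
\end{itemize}
\end{lemma}
\emph{Proof.} Work on the circle $|\lambda|=r_1$ of Lemma~\ref{lem:circles}.

(i) One has $\sum_{|\gamma|=l}S_\gamma|\phi_\gamma(\lambda)|^2=(|h^TG|\circ|h^TG|)\Pi^{l-1}S\one\le C$. Only lengths $l\le a$ contribute to the coefficient of $\lambda^a$. Parseval's identity gives the bound $Car_1^{-2a}$.

(ii) Apply Lemma~\ref{lem:diag}(i) with $q=1$, and with $q=2$ at the points $\lambda,\bar\lambda$. It shows that each entry of $(G(\lambda)D)^lG(\lambda)$, for $l\le a$, has second absolute moment at most $C$. By \eqref{eq:series}, $M_KA_K^a$ is the coefficient of $\lambda^{a+1}$ in the sum of these matrices over $0\le l\le a$. By Cauchy's formula, each of its entries has mean modulus at most $C(a+1)r_1^{-a}$.

(iii) By \eqref{eq:small}, statement (ii) applies up to $a=2T$. For $C_0$ large, Markov's inequality gives $\sum_{a=T}^{2T-1}\|M_KA_K^a\|_\infty\le\tau/(2pR)$ with the stated probability. On this event $\|A_K^T\|_\infty\le1/2$, and \eqref{eq:event} follows by summing a geometric series.\qed

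\begin{lemma}\label{lem:quant}
There is an absolute constant $C$ with the following property. Let $0<\tau\le1/16$, $0<\eta\le1/2$, $0\le\sigma\le1$ and $\ell=\log(1/(\tau\eta))$. Let $Q\ge C(\ell/\tau)^2$ be an even integer. Suppose that, for each $q\le Q$, the $q$th cumulant of a bounded real variable $Y$ is within $Q^{-3q}$ of that of $\mathcal N(0,\sigma^2)$. Then
$$
\PP(Y>\beta\sigma+25\tau)\le(1-\tau)\eta,\qquad \PP(Y>\beta\sigma-25\tau)\ge(1+\tau)\eta .
$$
\end{lemma}
\emph{Proof.} Let $\Gamma,\Gamma'$ be standard normal variables. All auxiliary variables are independent of each other and of $Y$. Put $\nu=\tau/\sqrt\ell\ge4/Q$, $s=\sqrt{\sigma^2+\nu^2}$ and $X=(Y+\nu\Gamma')/s$. For $q\le Q$, one has $|\kappa_q(X)-\kappa_q(\Gamma)|\le\theta^q$ with $\theta=1/(4Q^2)$.

\emph{Moments.} Let $\He_l(x)=\EE(x+\mathrm i\Gamma')^l$ be the Hermite polynomials, and $a_l=\EE\He_l(X)/l!$. Then
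$$
\sum_la_lw^l=\exp\sum_q\big(\kappa_q(X)-\kappa_q(\Gamma)\big)\frac{w^q}{q!}.
$$
Comparison with $\exp\sum_q(\theta w)^q/q=(1-\theta w)^{-1}$ gives $|a_l|\le\theta^l$ for $l\le Q$. Set $U=\sum_{l=1}^Qa_l\He_l(\Gamma)$. By orthogonality,
\begin{equation}\label{eq:match}
\EE f(X)=\EE[f(\Gamma)(1+U)]\quad\text{for all polynomials $f$ of degree at most }Q.
\end{equation}
Since $\|\Gamma\|_{L^r}\le\sqrt r$, one has $\|\He_l(\Gamma)\|_{L^Q}\le(2Q)^l$ for $l\le Q$. Hence $\|U\|_{L^Q}\le1/Q$.

\emph{Smoothing.} Let $Z$ have density proportional to $(\sin(y/\tau)/y)^{2L}$, with $L=\lceil\ell\rceil+2$. Comparing the mass on $|y|>3\tau$ with that on $|y|\le\tau$ gives $\PP(|Z|>3\tau)\le3\cdot6^{-L}\le\tau\eta/12$. The characteristic function of $Z$ vanishes outside $[-\Omega,\Omega]$, where $\Omega=2L/\tau$. So, for any $b$, the function $f(x)=\PP(x+Z>b)$ satisfies $|f^{(Q)}|\le\Omega^Q$.

Apply \eqref{eq:match} to the Taylor polynomial of $f$ of degree $Q-1$. Both $\EE X^Q$ and $\EE[\Gamma^Q|1+U|]$ are at most $2(2Q)^{Q/2}$. The two remainders therefore total at most $4(e\Omega\sqrt{2/Q})^Q\le4\cdot2^{-Q}$. Write $P_b=\PP(\Gamma+Z>b)$. H\"older's inequality gives $|\EE f(\Gamma)U|\le P_b^{1-1/Q}/Q\le2(P_b+2^{-Q})/Q$. Thus
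\begin{equation}\label{eq:tail}
|\PP(X+Z>b)-P_b|\le2P_b/Q+6\cdot2^{-Q}.
\end{equation}

\emph{Quantiles.} The hazard rate of $\Gamma$ exceeds $1/2$ on $[-1/2,\infty)$. Hence $\PP(\Gamma>\beta+8\tau)\le e^{-4\tau}\eta$ and $\PP(\Gamma>\beta-8\tau)\ge e^{4\tau}\eta$. For $b_\pm=\beta\pm11\tau$ it follows that $P_{b_+}\le(1-3\tau)\eta$ and $P_{b_-}\ge(1+3\tau)\eta$. By \eqref{eq:tail},
$$
\PP(X+Z>b_+)\le(1-2\tau)\eta,\qquad\PP(X+Z>b_-)\ge(1+2\tau)\eta .
$$
Outside an event of probability at most $\tau\eta/6$, one has $|Z|\le3\tau$ and $|\nu\Gamma'|\le2\tau$, so $|Y-s(X+Z)|\le7\tau$. Finally, $|sb_\pm-\beta\sigma|\le\beta\nu+11s\tau\le18\tau$.\qed

\begin{lemma}\label{lem:flat}
Let $M\in\RR^{n\times n}$ satisfy $0\le M_{ij}\le C_1/n$.
\begin{itemize}
\item[(i)] If $\rho(M)\le1-\theta$ with $\theta>0$, then $\|(I-M)^{-1}\|_\infty\le C(C_1,\theta)$.
\item[(ii)] There is $C=C(C_1)$ such that, if $\rho(M)=1$, then for each integer $l_0\ge C$ some integer $l\in[l_0,Cl_0]$ has $\tr M^l\ge1/2$.
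\end{itemize}
\end{lemma}
\emph{Proof.} Note that $\|M\|_F\le C_1$.

(i) In a unitary Schur basis, $I-M=(I-E)(I-V)$, with $E$ diagonal, $\|(I-E)^{-1}\|_2\le1/\theta$, and $V$ strictly upper triangular with $\|V\|_F\le C_1/\theta$. Split the indices greedily into maximal consecutive groups whose diagonal blocks in $V$ have Frobenius norm at most $1/2$. Each group but the last, extended by one index, carries squared norm above $1/4$, and these extended blocks share no nonzero entry. So there are at most $1+4\|V\|_F^2$ groups. Let $V_0$ be the block diagonal part of $V$. Then $\|(I-V_0)^{-1}\|_2\le2$, and $(I-V_0)^{-1}(V-V_0)$ is nilpotent with bounded norm and bounded index. Hence $\|(I-M)^{-1}\|_2\le C$. The vector $f=(I-M)^{-1}\one$ satisfies $f=\one+Mf$, so $\|f\|_\infty\le1+C_1\|f\|_2/\sqrt n\le C$. As $(I-M)^{-1}\ge0$, this is the claim.

(ii) The number $1$ is an eigenvalue, and the squared moduli of the eigenvalues add up to at most $C_1^2$. So at most $4C_1^2$ of them have modulus at least $1/2$. By Dirichlet's simultaneous approximation theorem, there is a multiple $l\le Cl_0$ of $l_0$ for which their $l$th powers all have nonnegative real part. The other eigenvalues contribute at most $C_1^22^{2-l}\le1/2$ in modulus.\qed

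\subsection{Proof of Theorem~\ref{thm:tube}}\label{app:tube}

By homogeneity, assume $\|\zeta\|=1$. It suffices to treat $\tau\le1/16$ and to prove the claim with $C\tau$ in place of $\tau$, since dividing $\tau$ by a constant only changes $c_0$.

\emph{Truncation.} Let
$$
Y=\sum_{a=1}^{\min(t,T)}h^TM_KA_K^{a-1}D\,\zeta(t-a),
$$
and let $\sigma$ be given by \eqref{eq:paths} with the same range of $a$. By the triangle inequality and Lemma~\ref{lem:decay}(i), one has $\sigma\le C$ and $|\sigma-\sigma_h(t;\zeta)|\le Ce^{-cT}\le\tau/(1+\beta)$. Since $\|D\|_\infty\le p$, on the event \eqref{eq:event} one has $|h^T\xi(t)-h^T\zeta(t)-Y|\le\tau$.

\emph{Cumulants.} Put $y(\lambda)=\sum_{a=1}^{\min(t,T)}\zeta(t-a)\lambda^{-a}$, so that $\|y(\lambda)\|_\infty\le T$ on the unit circle. By \eqref{eq:series} and $G(0)=0$,
$$
Y=\sum_{l=1}^T\frac1{2\pi}\int_0^{2\pi}h^T(G(e^{\mathrm i\omega})D)^l\,y(e^{\mathrm i\omega})\,d\omega .
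$$
Expand $\kappa_q(Y)$ by multilinearity and apply Lemma~\ref{lem:diag}(i). The terms $\kappa^0$ occur only for $q=2$, where they add up to $\sigma^2$ by \eqref{eq:paths}. Let $Q\le C\Lambda^2$ be the smallest integer allowed in Lemma~\ref{lem:quant}. For $q\le Q$, the $q$th cumulants of $Y$ and of $\mathcal N(0,\sigma^2)$ differ by at most
$$
(T^2\vartheta)^q\le(CQ^3T^5\eps^{1/6})^q\le Q^{-3q}.
$$
The last inequality, which also ensures $\vartheta\le1$, follows from $Q^6T^5\le C\Lambda^{17}$ and \eqref{eq:small}.

\emph{Conclusion.} Apply Lemma~\ref{lem:quant} to $Y/\max(1,\sigma)$. This gives $\PP(Y>\beta\sigma+C\tau)\le(1-\tau)\eta$ and $\PP(Y>\beta\sigma-C\tau)\ge(1+\tau)\eta$. The event \eqref{eq:event} fails with probability at most $\tau\eta/2$, and both inequalities of the theorem follow.\qed

\subsection{Proof of Theorem~\ref{thm:mpc}}\label{app:mpc}

\textbf{Item (i).} Let $\zeta$ be feasible; the zero plan is trivially admissible, so assume $\zeta\ne0$. By \eqref{eq:soc} and \eqref{eq:con}, $\|\zeta(t)\|_\infty\le1$ for $t\le N+T$. For $t\ge N$ one has $\zeta(t)=G_{t-N+1}z(N)$, whose norm is at most $Re^{-(t-N)/R}$. Hence $\|\zeta\|\le1$. Lemma~\ref{lem:decay}(i) gives
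$$
\sigma_h(t;\zeta)\le C\sum_{a=1}^te^{-ca}\|\zeta(t-a)\|_\infty\le Ce^{-c(t-N)},\qquad t\ge N.
$$
So $h^T\zeta(t)+\beta\sigma_h(t;\zeta)+\tau\le1$ holds for $t>N+T$ by the choice of $T$, and for the other $t$ by \eqref{eq:soc}. By Theorem~\ref{thm:tube}, the plan is $\eta$-admissible.

Conversely, let $\zeta\ne0$ be $\eta$-admissible. The second inequality of Theorem~\ref{thm:tube} implies
$$
h^T\zeta(t)+\beta\sigma_h(t;\zeta)\le1+\tau\|\zeta\|\qquad\forall h\in\HH,\ \forall t .
$$
By \eqref{eq:con}, $\|\zeta\|\le1+\tau\|\zeta\|$, so both sides of this last inequality are at most $1/(1-\tau)$. It follows that $\beta\sigma_h(t;\zeta)\le(1+R)/(1-\tau)$. The left-hand side of \eqref{eq:soc} is thus at most $(1+2\tau(1+R))/(1-\tau)$. It is positively homogeneous in $\zeta$, and
$$
\frac{(1-\tau)(1-2\tau)}{1+2\tau(1+R)}\ge1-(5+2R)\tau\ge1-5R\tau .
$$
Hence $(1-5R\tau)\zeta$ is a feasible plan from $(1-5R\tau)x(0)$.

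\textbf{Item (ii).} The nominal trajectory actually applied is the feasible plan $\zeta^*_{N-1}$. Condition on it. By Theorem~\ref{thm:tube} and Lemma~\ref{lem:decay}(iii), with probability at least $1-n_c\eta$ all constraints hold for $t\le N+T$, and so does \eqref{eq:event}. Then $A_K$ is Schur and $\|x(N)\|_\infty\le1$. For $t\ge N$ one has $\xi(t)=M_KA_K^{t-N}x(N)$. This tends to zero exponentially, and by \eqref{eq:event} it has norm at most $1/R$ for $t>N+T$. So the constraints hold at those times too.

\textbf{Item (iii).} The plans from real multiples of $x(0)$ form a vector space of dimension at most $mN+1$. For fixed $h$ and $t$, give it the norm $\beta\sigma_h(t;\zeta)+\tau\|\zeta\|$. Its unit sphere has a $\tau$-net of at most $(3/\tau)^{mN+1}$ points. By \eqref{eq:resp}, $h^T(\xi(t)-\zeta(t))$ is a random linear functional on this space. By Theorem~\ref{thm:tube} it is at most one on the whole net, except with probability $(3/\tau)^{mN+1}\eta$. Its norm is then at most $1/(1-\tau)$. So, simultaneously for all feasible plans,
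$$
h^T\xi(t)\le h^T\zeta(t)+(1+2\tau)\beta\sigma_h(t;\zeta)+2\tau\le1 .
$$
Take the union bound over $h\in\HH$ and $1\le t\le N+T$, and conclude as in item (ii).\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Constants now depend on $R$ and $\delta$. For $|\lambda|\le r_0$, the entries of $\Pi(\lambda)$ are at most $\eps^2\|G(\lambda)\|_1^2\le C_1/n$, so Lemma~\ref{lem:flat} applies.

\textbf{Item (i).} Lemma~\ref{lem:flat}(i) gives Assumption~\ref{as:sub} with a larger $R$, for which Assumptions~\ref{as:D}--\ref{as:K} remain true. If $A_K$ is not Schur, then $\|M_KA_K^a\|_\infty\ge1$ for all $a$. By Lemma~\ref{lem:decay}(ii) with $a=\lfloor cp^{1/36}\rfloor$, this has probability at most $Cp^2\exp(-cp^{1/36})$. The claim follows.

\textbf{Item (ii).} Consider any sequence of instances with $n\to\infty$. It will be shown that a power of $A_K$ has, with probability tending to one, a trace too large for a Schur matrix.

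\emph{Critical radius.} The function $\mu(r)$ is continuous and tends to zero with $r$. So there are $r_*<1$ with $\mu(r_*)=1$, and $\lambda_*$ with $|\lambda_*|=r_*$ and $\rho(\Pi(\lambda_*))=1$. Lemma~\ref{lem:circles}, applied to $r_*<1<r_0$, gives
$$
\log(1+\delta)\le\frac{\log(1/r_*)}{\log(r_0/r_*)}\log\mu(r_0)\le C\log(1/r_*).
$$
Hence $r_*\le e^{-c_1}$ for a constant $c_1>0$.

\emph{Choice of the power.} By Lemma~\ref{lem:flat}(ii), there is $l$ with $(2/c_1)\log n\le l\le C\log n$ and $\tr\Pi(\lambda_*)^l\ge1/2$. Consider the vector
$$
\Psi(\lambda)=\big(\sqrt{S_\gamma}\,\psi_\gamma(\lambda)\big)_{|\gamma|=l}=\sum_{a\ge l}\Psi_a\lambda^a,\qquad\|\Psi(\lambda)\|_2^2=\tr\Pi(\lambda)^l .
$$
On the unit circle this trace is at most $C_1^l$, so $\|\Psi_a\|_2\le C_1^{l/2}$. Thus $\sum_{a>C_2l}\|\Psi_a\|_2r_*^a\le1/4$ for a suitable constant $C_2$. Since $\|\Psi(\lambda_*)\|_2\ge1/2$, some $t\in[l,C_2l]$ satisfies $\|\Psi_t\|_2r_*^t\ge1/(4C_2l)$. For this $t$, one has $t\le C_3\log n$, $r_*^{-t}\ge n^2$, and
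\begin{equation}\label{eq:V}
V:=\sum_{|\gamma|\le t}\frac{S_\gamma\psi_{\gamma,t}^2}{|\gamma|}\ \ge\ \frac{\|\Psi_t\|_2^2}{l}\ \ge\ \frac{r_*^{-2t}}{C\log^3n}.
\end{equation}

\emph{Fluctuations of the trace.} Let $\theta=1/(24C_3)$ and $r=e^{-\theta}r_*$, so that $r^{-t}\le n^{1/24}r_*^{-t}$. By Lemma~\ref{lem:circles}, $\mu(r)\le e^{-2\theta}$. By Lemma~\ref{lem:flat}(i) and \eqref{eq:power}, all powers of $\Pi(\lambda)$ have row sums at most $C$ on $|\lambda|=r$. Take the logarithm of the determinant in the first identity of \eqref{eq:series} and compare the coefficients of $\lambda^t$. This gives, with $\lambda=re^{\mathrm i\omega}$,
$$
F:=\frac{\tr A_K^t-\tr\AKc^t}{t}=\sum_{l'=1}^t\frac1{2\pi l'}\int_0^{2\pi}\lambda^{-t}\tr(G(\lambda)D)^{l'}\,d\omega .
$$
Fix $q\ge2$ and apply Lemma~\ref{lem:diag}(ii) with $L=t$, $p\eps^2\le R$ and $\eps^{1/6}\le Cn^{-1/12}$. The terms $\kappa^0$ add up to $V$ if $q=2$ and vanish otherwise. For large $n$, the rest of $\kappa_q(F)$ is at most
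$$
R\,\big(Cq^3t^4n^{-1/12}r^{-t}\big)^q\le R\,\big(Cq^3n^{-1/24}\log^6n\big)^q\,V^{q/2}
$$
in modulus, by \eqref{eq:V}. Hence every cumulant of $(F-\EE F)/\sqrt V$ converges to that of a standard normal variable. By the method of moments its distribution function converges to the normal one. The convergence is uniform because the limit is continuous.

\emph{Conclusion.} The matrix $\AKc$ is Schur by Assumption~\ref{as:K}. If $A_K$ is Schur too, then $|F|\le2n$. This confines $(F-\EE F)/\sqrt V$ to a deterministic interval of length $4n/\sqrt V$, which tends to zero by \eqref{eq:V} and $r_*^{-t}\ge n^2$. So the probability that $A_K$ is Schur tends to zero. The sequence of instances was arbitrary, which gives uniformity.\qed

\end{document}
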